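# The Price of Algorithmic Regularization in Overparametrized Asymmetric Matrix Factorization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether gradient descent on a factorization $FG^\top$, with small random initialization and early stopping, can replace nuclear norm regularization when the linear measurements are arbitrary. We show that it cannot, and we determine the worst-case loss up to logarithmic factors. At noise level $\lambda$, the nuclear norm estimator has squared prediction error $O(\lambda)$ for every design. We construct a design and a rank-one target on which gradient descent has error $\tilde\Omega(\sqrt\lambda)$. This holds at every width, even if the initialization size, the stable stepsize and the stopping time are chosen with knowledge of the target. A matching upper bound holds for all designs. Without noise, the same construction shows that gradient descent from a polynomially small Gaussian initialization can exceed the minimum nuclear norm by a factor of order $d/\log^2 d$ on $d\times d$ matrices.

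## 1 Introduction

Let $X_\natural\in\mathbb R^{m\times n}$ be observed through $y=\mathcal A(X_\natural)+\xi\in\mathbb R^N$, where $\mathcal A(X)=(\langle A_j,X\rangle)_{j\le N}$ and $\xi$ is noise. We consider the objective
$$f(F,G)=\tfrac12\|\mathcal A(FG^\top)-y\|^2,\qquad F\in\mathbb R^{m\times k},\ G\in\mathbb R^{n\times k},$$
and the gradient descent iteration
$$F_{t+1}=F_t+\eta R_tG_t,\qquad G_{t+1}=G_t+\eta R_t^\top F_t,\qquad R_t=\mathcal A^*(y-\mathcal A(X_t)),\tag{GD}$$
where $X_t=F_tG_t^\top$. We write $W=\binom FG$ and initialize at $W_0=\rho\tilde W$, where $\tilde W$ has i.i.d. $N(0,1/k)$ entries and is independent of $\xi$. The error of an estimate $X$ is
$$\operatorname{err}(X)=\|\mathcal A(X-X_\natural)\|^2 .$$

When $\mathcal A$ is the identity, Jiang, Chen and Ding [JCD22] showed that small initialization and early stopping make (GD) return best low-rank approximations of the data. Their result is model-free: it needs only a nonzero singular value gap. They proposed extending it to more general measurements.

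For general measurements, explicit regularization sets a model-free benchmark. Say that a problem has *noise level $\lambda$* if
$$\|\mathcal A\|\le3,\qquad\|X_\natural\|_*\le2,\qquad\|\mathcal A^*(\xi)\|\le\lambda .$$
Here $\|\mathcal A\|$ is the Frobenius-to-Euclidean norm, $\|\cdot\|_*$ is the nuclear norm, and the constants 3 and 2 only fix the units. Let $\hat X$ minimize $\frac12\|\mathcal A(X)-y\|^2+\lambda\|X\|_*$. Comparing its objective value with that of $X_\natural$ gives the standard bound
$$\operatorname{err}(\hat X)\le4\lambda\|X_\natural\|_*\le8\lambda.\tag{1.1}$$
No restricted isometry, incoherence or spectral gap is involved. If algorithmic regularization were a general substitute for the penalty, a well-tuned run of (GD) would satisfy (1.1) up to logarithmic factors.

**Our results.** Theorems 4.1 and 4.3 show the following.

> Up to logarithmic factors, the worst-case error of optimally tuned, early-stopped gradient descent is $\sqrt\lambda$, the square root of the guarantee for nuclear norm regularization.

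The lower bound uses i.i.d. Gaussian noise, a rank-one target and dimension polynomial in $1/\lambda$. A single problem defeats all widths and all initialization sizes below a constant, including exponentially small ones. Theorem 4.2 treats noiseless data, where every iterate that halves the residual has nuclear norm $\tilde\Omega(d)$ times that of the target.

**Analysis and challenges.** The lower bound has to overcome three difficulties.

(i) *The gradient points toward the target.* While the error is large, $R_t$ is on average positively correlated with $X_\natural$. We must keep this correlation from accumulating in the factors.

(ii) *The loss is a fixed quadratic.* We cannot choose the gradients adversarially. The residual itself must generate a long sequence of controlled pulses.

(iii) *The learner chooses the time scale.* Changing $\rho$ changes when each component appears, so the construction must run on a schedule that does not depend on $\rho$.

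## 2 Related work

Gunasekar et al. [GWB+17] conjectured that factorized gradient flow from vanishing initialization minimizes the nuclear norm, and proved this for commuting measurements. Diagonal factorizations follow a mirror flow [WGL+20], and early-stopped mirror descent has guarantees of the type (1.1) [VKR20]. The equivalence with mirror descent relies on commutativity [LWLA22]. For non-commuting measurements, recovery is known under restricted isometry [LMZ18, SS21, SSX23].

The exact conjecture is false [LLL21]; see also [RC20]. These examples are noiseless, have fixed dimension, and take effect as the initialization or its imbalance tends to zero. They leave open whether a tuned initialization size and stopping time can match the penalized estimator. To our knowledge, no polynomial separation for the tuned asymmetric method has been published.

Our construction uses the chain quadratic of Nesterov [Nes04], whose coordinates activate one at a time. Such activation was described in the limit of vanishing initialization in [Ber23, PF23]. We need uniform control of polynomially many activations at polynomially small initialization.

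Our upper bound uses the near-conservation of $F^\top F-G^\top G$ [DHL18] and the "improve or localize" principle of [JNJ18]. The conservation law was used in [MTVM21, ZP26] to obtain convergence rates that scale like $\rho^2$ at small initialization. Here $\rho$ enters the error bound only through a logarithm.

## 3 Intuitions and the diagonal setting

Consider gradient flow with $\xi=0$ and $X_\natural=e_0e_0^\top$. Denote rows by superscripts, and put $P^j=F^j+G^j$ and $Q^j=F^j-G^j$, so that
$$X_{jj}=\tfrac14\big(\|P^j\|^2-\|Q^j\|^2\big).$$
Differentiating $\|W\|_F^2$ gives, for any design,
$$\int_0^\tau R_{00}=\int_0^\tau\|y-\mathcal A(X)\|^2+\tfrac14\big(\|W(\tau)\|_F^2-\|W(0)\|_F^2\big).\tag{3.1}$$

If all $A_j$ are diagonal, then $\dot P^0=R_{00}P^0$. The left side of (3.1) is then the logarithm of the growth of $P^0$, which is $O(\log(1/\rho))$. Hence the norm stays logarithmic and the loss decays like $\log(1/\rho)/\tau$. Noise becomes visible at time about $1/\lambda$, which leads to an error of order $\lambda$.

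Non-commuting measurements can break this argument. Three suitable off-diagonal pulses replace row $0$ by a combination of two fresh rows, which erases its past growth. If this happens regularly, row $0$ never grows although $R_{00}$ stays positive. We sustain such pulses for time about $q^2$ while the error stays about $1/q$. At noise level $\lambda\approx q^{-2}$, the noise is fitted first.

## 4 Main results and analysis

### 4.1 Main theorems

Throughout, $c$ and $C$ denote positive absolute constants. Call the iterate $t$ *stable* if $\eta\nabla^2f\preceq I$ on every segment $[W_s,W_{s+1}]$ with $s<t$. This is the usual hypothesis of the descent lemma. Writing $f_s=f(W_s)$, it gives for $s<t$ and $a\le b\le t$
$$f_{s+1}\le f_s-\tfrac\eta2\|\nabla f(W_s)\|_F^2,\qquad\|W_b-W_a\|_F^2\le2\eta(b-a)(f_a-f_b).\tag{4.1}$$
Every bounded range of $\eta t$ is stable once $\eta$ is small enough, so our results also apply to gradient flow.

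**Theorem 4.1.** *For every $\lambda\in(0,c)$ there are $m,n,N\le\lambda^{-C}$, a design $\mathcal A$, a rank-one matrix $X_\natural$ and $\sigma>0$ with the following property. Let $\xi\sim N(0,\sigma^2I)$ and $k\ge1$. With probability at least $0.9$, the problem has noise level $\lambda$, satisfies $\|y\|\le\lambda^{-C}$, and*
$$\operatorname{err}(X_t)\ge\frac{c\sqrt\lambda}{\log^4(1/\lambda)}$$
*simultaneously for all $\rho\in(0,c]$, all $\eta\in(0,c]$ and all stable $t$.*

The next theorem concerns the implicit bias on noiseless data.

**Theorem 4.2.** *Let $d\ge C$ and $C\log d\le\log(1/\rho)\le d^{1/5}$. There are a design on $\mathbb R^{d\times d}$ with $\|\mathcal A\|\le3$ and a rank-one $X_\natural$ with $\|X_\natural\|_*=1$ such that the following holds for $y=\mathcal A(X_\natural)$ and every $k\ge1$. With probability at least $1-C/d$, for all $\eta\in(0,c]$ and all stable $t$,*
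$$\|\mathcal A(X_t)-y\|\le\tfrac12\|y\|\quad\Longrightarrow\quad\|X_t\|_*\ge\frac{c\,d}{\log^2(1/\rho)} .$$

In particular, this bound applies to any interpolating limit of gradient flow. Finally, the exponent in Theorem 4.1 cannot be improved.

**Theorem 4.3.** *Consider any problem of noise level $\lambda\le1$. Let $k\ge4(m+n)$, $\rho\le(m+n)^{-1/2}$, $\eta\le c\lambda\rho^2/(1+\|y\|^2)$ and $T=\lfloor1/(2\eta\lambda)\rfloor$. With probability at least $1-2e^{-k/32}$, the iterate $T$ is stable and*
$$\operatorname{err}(X_T)\le C\sqrt\lambda\,\log^2\frac{2+\|y\|}{\lambda\rho}.$$

On the problem of Theorem 4.1, the best error of (GD) therefore lies between $c\sqrt\lambda/\log^4(1/\lambda)$ and $C\sqrt\lambda\log^2(1/\lambda)$. The penalized estimator has error at most $8\lambda$.

### 4.2 Construction and proof sketch

Both lower bounds use the following *core problem*. Fix a large absolute constant $C_0\ge200$. Let $q$ be a sufficiently large multiple of 6, let $C_0\log q\le\Lambda\le q^{1/4}$, and set
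$$\kappa=e^{-\Lambda/2}\le q^{-100},\qquad\varepsilon=\frac1{q\Lambda^2},\qquad S=\frac{q\Lambda}\varepsilon=q^2\Lambda^3,\qquad\mu=q^{-10}.$$

Rows and columns are indexed by the *clock* indices $[q]=\{1,\dots,q\}$ and the *dormant* indices $\mathcal D=\{0\}\cup\{l',l'':1\le l\le q/3\}$. Define $\omega>0$ by $\cosh\omega=\coth^21$, and let
$$M_{3l-2}=-M_{3l}=e_0e_{l'}^\top+e_{l'}e_0^\top,\qquad M_{3l-1}=\omega\,(e_{l'}e_{l''}^\top+e_{l''}e_{l'}^\top).$$
The measurements, for $j\in[q]$, are
$$A_j=\varepsilon e_0e_0^\top+B_j-B_{j+1},\qquad B_j=e_je_j^\top+\tfrac2\Lambda M_j,\qquad B_{q+1}=0 .$$
This design has norm at most $\varepsilon\sqrt q+2(1+C/\Lambda)\le3$. The target $e_0e_0^\top$ gives the labels $y_j=\varepsilon$.

Let $\hat r_j=y_j-\langle A_j,X\rangle$, $\hat r_0=0$, $\hat g_j=\hat r_j-\hat r_{j-1}$ and $\gamma=\varepsilon\sum_j\hat r_j$. Then $R=\gamma e_0e_0^\top+\sum_j\hat g_jB_j$ is symmetric and block diagonal. With $+$ marking the next iterate, (GD) reads
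$$\begin{aligned}P^j_+&=(1+\eta\hat g_j)P^j,&Q^j_+&=(1-\eta\hat g_j)Q^j\qquad(j\in[q]),\\P^{\mathcal D}_+&=(I+\eta R^{\mathcal D})P^{\mathcal D},&Q^{\mathcal D}_+&=(I-\eta R^{\mathcal D})Q^{\mathcal D},\end{aligned}\tag{4.2}$$
where $R^{\mathcal D}=\gamma e_0e_0^\top+\frac2\Lambda\sum_j\hat g_jM_j$.

The proof has three steps.

- *Step 1.* While the dormant rows are small, the entries $X_{11},X_{22},\dots$ grow one after another. In stage $j$ only $\hat g_j$ is significant, and the dormant rows are multiplied by approximately $e^{\pm M_j}$.
- *Step 2.* The matrix $e^{\pm M_{3l}}e^{\pm M_{3l-1}}e^{\pm M_{3l-2}}$ has $(0,0)$ entry $\cosh^21-\sinh^21\cosh\omega=0$. Row $0$ is thus reset every three stages, and the dormant rows stay small.
- *Step 3.* For Theorem 4.1, one strong measurement lifts the clock rows to size $\kappa$, however small $\rho$ is. It also lifts many rows that see only noise. These overfit before the clock is half finished.

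## 5 Discussion

For identity, diagonal and restricted-isometry designs, small initialization and early stopping act as an effective regularizer. Our results show that this depends on the design. Over all designs the method loses a square root, and tuning within the stated ranges does not recover it.

The construction is a worst case with large constants, and we do not claim that typical designs behave this way. We do not treat stepsizes beyond the stable range. The upper bound needs a wide factorization and a polynomially small stepsize. It would be useful to identify conditions, weaker than commutativity or restricted isometry, under which (GD) attains (1.1).

## References

- [Ber23] R. Berthier. Incremental learning in diagonal linear networks. JMLR, 2023.
- [DHL18] S. Du, W. Hu, J. Lee. Algorithmic regularization in learning deep homogeneous models. NeurIPS, 2018.
- [DS01] K. Davidson, S. Szarek. Local operator theory, random matrices and Banach spaces. Handbook of the Geometry of Banach Spaces, 2001.
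- [GWB+17] S. Gunasekar, B. Woodworth, S. Bhojanapalli, B. Neyshabur, N. Srebro. Implicit regularization in matrix factorization. arXiv:1705.09280.
- [JCD22] L. Jiang, Y. Chen, L. Ding. Algorithmic regularization in model-free overparametrized asymmetric matrix factorization. arXiv:2203.02839.
- [JNJ18] C. Jin, P. Netrapalli, M. Jordan. Accelerated gradient descent escapes saddle points faster than gradient descent. COLT, 2018.
- [LLL21] Z. Li, Y. Luo, K. Lyu. Towards resolving the implicit bias of gradient descent for matrix factorization. arXiv:2012.09839.
- [LMZ18] Y. Li, T. Ma, H. Zhang. Algorithmic regularization in over-parameterized matrix sensing and neural networks with quadratic activations. COLT, 2018.
- [LWLA22] Z. Li, T. Wang, J. Lee, S. Arora. Implicit bias of gradient descent on reparametrized models. NeurIPS, 2022.
- [MTVM21] H. Min, S. Tarmoun, R. Vidal, E. Mallada. Convergence and implicit bias of gradient flow on overparametrized linear networks. arXiv:2105.06351.
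- [Nes04] Y. Nesterov. Introductory Lectures on Convex Optimization. Kluwer, 2004.
- [PF23] S. Pesme, N. Flammarion. Saddle-to-saddle dynamics in diagonal linear networks. NeurIPS, 2023.
- [RC20] N. Razin, N. Cohen. Implicit regularization in deep learning may not be explainable by norms. NeurIPS, 2020.
- [SS21] D. Stöger, M. Soltanolkotabi. Small random initialization is akin to spectral learning. NeurIPS, 2021.
- [SSX23] M. Soltanolkotabi, D. Stöger, C. Xie. Implicit balancing and regularization. COLT, 2023.
- [VKR20] T. Vaškevičius, V. Kanade, P. Rebeschini. The statistical complexity of early-stopped mirror descent. NeurIPS, 2020.
- [WGL+20] B. Woodworth et al. Kernel and rich regimes in overparametrized models. COLT, 2020.
- [ZP26] S. Zhang, G. Peyré. Global exponential convergence of two-layer linear network training. arXiv:2610.09356.

## Organization of Appendix

Appendix A derives Theorems 4.1 and 4.2 from a proposition on the core problem. Appendix B proves that proposition. Appendix C proves Theorem 4.3.

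## A Proofs of Theorems 4.1 and 4.2

Put $x_j=\|P^j\|^2/4$. For $j\in[q]$, let $t_j$ be the first time at which $x_j\ge\mu$.

**Proposition A.1.** *Suppose that $\eta\le c$, that $|y_j-\varepsilon|\le\kappa$ for $j\in[q]$, and that at time $0$*
$$\|P^j\|\ge q^{-2}\kappa\quad(j\in[q]),\qquad\|P^j\|,\|Q^j\|\le q^2\kappa\quad(j\in[q]\cup\mathcal D).\tag{A.1}$$
*Let $T\le\infty$. Suppose that (4.2) holds for $t<T$, except that each step may add a vector of norm at most $\eta\kappa^{1.6}$ to each $F^j$, $j\in[q]$. Then, up to time $\min\{T,t_q\}$, the times $t_j$ are reached in increasing order and the following hold.*

1. *We have $\eta t\le S$, $x_j\le2q\varepsilon$ and $|\hat r_j|,|\hat g_j|\le3\varepsilon$. The rows $Q^j$ and all dormant rows have norm at most $q^3\kappa$.*
2. *If $t\le t_{q/2}$, then $\hat r_j\ge0.9\varepsilon$ for all $j>q/2$.*
3. *If $t\ge t_j$, then $\eta t\ge j\Lambda/(5\varepsilon)$, and $x_i\ge(j-i)\varepsilon/6$ for all $i<j$.*

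We use two standard bounds for $z\sim N(0,I_k/k)$, valid for every $k$:
$$\Pr(\|z\|\le u)\le2u,\qquad\Pr(\|z\|\ge1+u)\le e^{-u^2/2}.$$

### A.1 Proof of Theorem 4.2

Let $q$ be the largest multiple of 6 with $2q\le d$, and set $\kappa=\rho$. Use the core problem with $X_\natural=e_0e_0^\top$. Unused rows never move, and we omit them from $W$. Condition (A.1) holds with probability at least $1-C/d$, so Proposition A.1 applies with $T=\infty$.

By item 2, an iterate with residual at most $\|y\|/2$ has $t>t_{q/2}$. Let
$$x_j^*=(q-j+1)\varepsilon,\qquad s^*=\sum_jx_j^*\ge\frac q{2\Lambda^2}\ge1 .$$
We claim that $\sum_jx_j\ge cs^*$ at every stable $t>t_{q/2}$. For $t\le t_q$ this follows from item 3. For later times, consider
$$\Phi=\sum_jx_j^*\log\frac{x_j}{x_j^*}-\frac12\|W\|_F^2 .$$
Items 1 and 3, together with $x_q(t_q)\ge\mu$, give $\Phi_{t_q}\ge-Cs^*$.

Stability gives $\|\hat r\|\le1$, so $|\eta\hat g_j|\le1/2$. Summation by parts gives $\sum_jx_j^*\hat g_j=\langle\hat r,y\rangle$. Also $\sum_jx_j^*\hat g_j^2\le4q\varepsilon\|\hat r\|^2\le\|\hat r\|^2$. In one step, the first term of $\Phi$ therefore changes by
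$$2\sum_jx_j^*\log(1+\eta\hat g_j)\ge2\eta\langle\hat r,y\rangle-2\eta\|\hat r\|^2 .$$
The quantity $\frac12\|W\|_F^2$ changes by exactly $2\eta\langle\hat r,y-\hat r\rangle+\frac{\eta^2}2\|\nabla f\|_F^2$. By (4.1), $\Phi_{t+1}-\Phi_t\ge-\eta(f_t-f_{t+1})$, so $\Phi_t\ge-Cs^*$. Jensen's inequality now gives
$$s^*\log\Big(\sum_jx_j/s^*\Big)\ge\Phi_t\ge-Cs^*,$$
which proves the claim.

Finally, $\|P^j\|\|Q^j\|$ is nonincreasing by (4.2), so $|X_{jj}|\ge x_j-q^4\kappa^2$. Hence $\|X_t\|_*\ge\sum_j|X_{jj}|\ge cq/\Lambda^2$. ∎

### A.2 Proof of Theorem 4.1

**The problem.** Choose $q$ with $q^{-2}\le\lambda\le2q^{-2}$, and let $\Lambda=C_0\log q$ and $h=\lceil\kappa^{-2}\rceil$. Add the following to the core problem.

- A set $\mathcal N$ of $q^5$ rows. Each $i\in\mathcal N$ has its own set $J_i$ of $h$ new columns, with measurements $e_ie_l^\top$ for $l\in J_i$.
- An index $*$ and the measurement $A_*=ve_*^\top$. The unit vector $v$ equals $\kappa$ on $\mathcal S=[q]\cup\mathcal N$, is positive at $*$, and vanishes elsewhere.
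- A set $\mathcal U$ of $\lceil\kappa^{-100}\rceil$ indices, with measurements $e_ie_i^\top$.

The four groups of measurements have disjoint supports, so $\|\mathcal A\|\le3$. Take
$$X_\natural=(e_0+e_*)(e_0+e_*)^\top,\qquad\sigma=\frac\lambda{2\sqrt h}.$$
The noiseless labels are $\varepsilon$ on the core, $v_*=1-O(\kappa)$ for $A_*$, and zero elsewhere.

For $i\in\mathcal N$, rotate the columns $J_i$ and the corresponding labels so that the noise on this block becomes $(\lambda_i,0,\dots,0)$ with $\lambda_i\ge0$. This preserves the dynamics, the error and the law of $\tilde W$. Name the first of these columns $i$, and let $G^{i\perp}$ collect the other $h-1$ rows of $G$.

Call everything outside $\mathcal U$ the *main part*. It shares no variables with $\mathcal U$, so (4.1) holds for it separately. Put $\bar F=F^\top v$, $P^*=\bar F+G^*$ and $Q^*=\bar F-G^*$. With probability at least $0.9$, the following events, which do not depend on $\rho$, all hold.

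- We have $\|\xi\|_\infty\le\kappa$ before the rotation, and $\lambda/3\le\lambda_i\le2\lambda/3$ for all $i\in\mathcal N$.
- Initially, all main rows have norm at most $q\rho$. Moreover $\|\bar F\|,\|G^*\|\le10\rho$ and $\|P^*\|\ge\rho/q$.
- At least 1% of the indices $i\in\mathcal U$ are *good*: $\xi_i\ge\sigma$, and initially $X_{ii}\ge0$ and $\rho^2/10\le\|F^i\|^2+\|G^i\|^2\le10\rho^2$.

Indeed, the bounds by $10\rho$ fail with probability at most $0.02$. The other failure probabilities tend to zero uniformly in $k$; in particular, indices are good independently with probability at least $0.04$. On these events, $\|\mathcal A^*(\xi)\|\le2\lambda/3+Cq\kappa\le\lambda$ and $\|y\|\le\lambda^{-C}$.

It suffices to prove $\operatorname{err}(X_t)\ge q\varepsilon^2/3=1/(3q\Lambda^4)$. We will use the following identity. If $P_+=(1+\eta r)P$ and $Q_+=(1-\eta r)Q$, where $r=b-x$ and $x=(\|P\|^2-\|Q\|^2)/4$, then
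$$r_+=r\Big(1-\tfrac\eta2\big(\|P\|^2+\|Q\|^2\big)-\eta^2rx\Big).\tag{A.2}$$

**Case 1: $\kappa^{16}\le\rho\le c$.** The initial loss of the main part is at most $\kappa^{-5}$. If $\eta t\le\kappa^6$, then (4.1) gives $\|\bar F\|,\|G^*\|\le0.6$. The measurement $A_*$ alone then contributes an error of at least $1/3$.

Now let $\eta t\ge\kappa^6$, and let $i\in\mathcal U$ be good. By (A.2) and induction, its residual keeps its sign and its rows stay bounded. Indeed, if the residual is positive, then $\|Q^i\|$ decreases and $\|P^i\|^2\le4\xi_i+\|Q^i\|^2$. Otherwise $\|P^i\|$ does not increase and $\|Q^i\|\le\|P^i\|$.

In the second situation, $X_{ii}\ge\xi_i\ge\sigma$. In the first, $\|P^i\|^2\ge\rho^2/10$ throughout, so (A.2) gives $X_{ii}\ge\sigma(1-e^{-\eta t\rho^2/20})$. Either way $X_{ii}\ge\kappa^{40}$, and the error is at least $|\mathcal U|\kappa^{80}/100\ge1$.

**Case 2: $\rho<\kappa^{16}$.** Let $r_*=y_*-\langle\bar F,G^*\rangle$, and put $\hat g_i=\lambda_i-X_{ii}$ for $i\in\mathcal N$. For $j\in\mathcal S$, the updates are
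$$\begin{aligned}F^j_+&=F^j+\eta\kappa r_*G^*+\eta\Delta_j,&G^j_+&=G^j+\eta\hat g_jF^j,\\\bar F_+&=\bar F+\eta r_*G^*+\eta\kappa\textstyle\sum_{j\in\mathcal S}\Delta_j,&G^*_+&=G^*+\eta r_*\bar F .\end{aligned}\tag{A.3}$$
Here $\Delta_j=\hat g_jG^j$ for $j\in[q]$, and $\Delta_i=\hat g_iG^i-(G^{i\perp})^\top G^{i\perp}F^i$ for $i\in\mathcal N$. Each row of $G^{i\perp}$ is multiplied by $I-\eta F^i(F^i)^\top$. Hence $\|G^{i\perp}\|_F\le\kappa^{14}$ as long as $\|F^i\|\le1$.

*Growth of the strong component.* Let $p=\|P^*\|$. Let $u$ be the largest norm among $Q^*$, the dormant rows of $F$ and $G$, and the vectors $F^j-\kappa\bar F$ and $G^j$ for $j\in\mathcal S$.

Suppose that $u\le\kappa$, $p\le3$ and $r_*\ge-\varepsilon$. Then $\sum_{j\le q}|\hat g_j|\le2\varepsilon$, and $|\hat g_i|\le\varepsilon$ for $i\in\mathcal N$. So (4.2) and (A.3) give
$$u_+\le u+C\eta\varepsilon(u+\kappa p),\qquad|p_+-(1+\eta r_*)p|\le\eta\kappa^{0.9}(u+\kappa p).\tag{A.4}$$

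Initially $u/p\le2q^2$. While $p\le1$, $u\le\kappa$ and $u/p\le q^3$, we have $r_*\in[0.7,1.1]$, and (A.4) yields
$$1+\frac\eta2\le\frac{p_+}p\le1+2\eta,\qquad\frac{u_+}{p_+}\le\Big(1-\frac\eta4\Big)\frac up+C\eta\varepsilon\kappa .$$
Consequently
$$u_t/p_t\le2q^2e^{-\eta t/4}+C\varepsilon\kappa\le2q^2(p_0/p_t)^{1/8}+C\varepsilon\kappa .$$
Since $p_0\le20\kappa^{16}$, this gives $u_t\le C\varepsilon\kappa$ and closes the induction. Thus $p$ first exceeds 1 at a finite time $t_a$. At that time $u\le C\varepsilon\kappa$ and $0\le r_*\le0.8$.

*Convergence of the strong component.* Suppose that $\|\Delta_j\|\le1$ for all $j\in\mathcal S$ from time $t_a$ up to time $t$, and that $\eta(t-t_a)\le2S$. Then $P^*$ and $Q^*$ are multiplied by $1\pm\eta r_*$, up to additive errors of norm $\eta\kappa^{0.9}$. While $-\varepsilon\le r_*\le0.81$ and $\|Q^*\|\le1$, identity (A.2) gives
$$(r_*)_+=(1-\eta a)r_*+O(\eta\kappa^{0.9})\qquad\text{for some }a\in[1/4,4].$$
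By induction,
$$-\kappa^{0.8}\le r_*\le0.8e^{-\eta(t-t_a)/4}+\kappa^{0.8},\qquad\|Q^*\|\le\kappa^{0.8}.\tag{A.5}$$

Let $t_b=t_a+\lceil2\Lambda/\eta\rceil$. Applying (A.4) and (A.5) together gives $u\le C\varepsilon\Lambda\kappa\le\kappa/q$ up to time $t_b$. Until then all core predictions are $O(\kappa^2)$, so the error is at least $q\varepsilon^2/2$.

At time $t_b$ we have $\|\bar F\|=1+o(1)$. Therefore $\|P^j\|$ and $\|Q^j\|$ equal $(1+o(1))\kappa$ for all $j\in\mathcal S$, and (A.1) holds. From now on we count time from $t_b$.

*The clock and the noise.* As long as (A.5) applies, $|r_*|\le2\kappa^{0.8}$. The update of each $F^j$, $j\in\mathcal S$, then differs from $F^j+\eta\hat g_jG^j$ by at most $\eta\kappa^{1.6}$. So Proposition A.1 applies to the core.

For $i\in\mathcal N$, as long as $\|P^i\|\ge\kappa/2$ and $\|Q^i\|\le2\kappa$, we have
$$x_i^+=x_i\big(1+\eta(\lambda_i-x_i)\big)^2e^{\zeta},\qquad|\zeta|\le\eta\sqrt\kappa .$$
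For fixed $\zeta$ this map is increasing on $[0,1]$. It sends $\lambda_i+\mu$ below itself, and it multiplies every $x_i\le0.6\lambda_i$ by at least $e^{\eta\lambda/6}$. Hence $x_i\le\lambda_i+\mu$ throughout, and $x_i\ge0.6\lambda_i$ once $\eta t\ge7\Lambda/\lambda$. Since $\hat g_i\ge-\mu$, the bounds on $P^i$ and $Q^i$ persist for $\eta t\le S$.

These conclusions and item 1 of Proposition A.1 give $\|\Delta_j\|\le1$ for all $j\in\mathcal S$, which extends (A.5) by one step. By induction, all these estimates hold up to time $t_q$.

*Conclusion.* For $t\le t_{q/2}$, item 2 gives an error of at least $\frac q2(0.9\varepsilon-\kappa)^2\ge q\varepsilon^2/3$.

By item 3, $\eta t_{q/2}\ge S/10\ge7\Lambda/\lambda$. So $|\lambda_i-X_{ii}|\le\lambda_i/2$ at time $t_{q/2}$ for every $i\in\mathcal N$. Put $V=\sum_{i\in\mathcal N}\lambda_i^2\ge q/9$. The squared residual of the main part at that time is at most $V/4+1\le V/3$.

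By (4.1), the same bound holds at every later stable iterate. The labels on the blocks of $\mathcal N$ are pure noise of norm $\sqrt V$. The predictions there thus have norm at least $(1-1/\sqrt3)\sqrt V$, and the error is at least 1. ∎

## B Induction steps for proving Proposition A.1

In this appendix, constants do not depend on $C_0$. We write $\nu=(\log q)/\Lambda\le1/C_0$. For $x\in(0,\infty)^q$, set $x_{q+1}=r_0=0$ and
$$r_j=\varepsilon-x_j+x_{j+1},\qquad g_j=r_j-r_{j-1},\qquad\theta_j=\Lambda+\log(4x_j).$$
As before, $t_j$ is the first time at which $x_j\ge\mu$. Put $t_0=0$, and call $[t_{j-1},t_j)$ *stage $j$*.

**Lemma B.1 (Sequential activation).** *Suppose that $\eta\le c$, that $|\theta_j(0)|\le4\log q$, and that at all times*
$$x_j^+=x_j(1+\eta g_j)^2e^{\zeta_j},\qquad|\zeta_j|\le\eta\sqrt\kappa.\tag{B.1}$$
*Then the following hold.*

1. *At all times, $g_j\ge-\mu$, $\|g\|_1\le2\varepsilon$ and $x_j\le2q\varepsilon$. No $\theta_j$ falls by more than 1 between two times in $[0,t_q]$.*
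2. *Each stage satisfies $\Lambda/(5\varepsilon)\le\eta(t_j-t_{j-1})\le\Lambda/\varepsilon$.*
3. *For $i>j\ge1$, we have $x_i<\mu$ when $t\le t_j$, and $|g_i|\le2\mu$ when $t<t_j$.*
4. *Summing over stage $j$,*
$$2\eta\sum_tg_j=\Lambda+O(\log q),\qquad\eta\sum_t\sum_{i\ne j}|g_i|=O(\log q).$$
*Summing over $t<t_q$, we have $\eta\sum_t|g_j|\le\Lambda$.*
5. *For $t_j\le t\le t_q$ and $i<j$, we have $x_i\ge(j-i)\varepsilon/6$.*

*Proof.* **A lower bound on $g$.** Suppose that $g_j\ge-\mu$ for all $j$, as is true initially. Since $\sum_jg_j=r_q\le\varepsilon$, we obtain
$$\|g\|_1\le2\varepsilon,\qquad-q\mu\le r_j\le\varepsilon+q\mu,\qquad x_j=\sum_{i\ge j}(\varepsilon-r_i)\le2q\varepsilon\le\tfrac14.\tag{B.2}$$
In particular, $\theta_j\le\Lambda$.

Write $g=\varepsilon e_1-Lx$, where $L$ is tridiagonal with diagonal $(1,2,\dots,2)$ and off-diagonal entries $-1$. Let $\varphi(z)=(1+\eta z)^2-1$. Then
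$$x_i^+-x_i=x_i\big(\varphi(-\mu)+\psi_i\big)+O(\eta\sqrt\kappa),\qquad0\le\psi_i\le3\eta(g_i+\mu).$$
Since $-(Lx)_j\le g_j$ and $-2\eta\mu\le\varphi(-\mu)\le-\eta\mu$,
$$\begin{aligned}g_j^++\mu&\ge g_j+\mu-2x_j\psi_j+\varphi(-\mu)g_j-C\eta\sqrt\kappa\\&\ge(1-2\eta)(g_j+\mu)+\eta\mu^2-C\eta\sqrt\kappa\ \ge\ 0 .\end{aligned}$$
So $g_j\ge-\mu$ and (B.2) hold at all times.

For the rest of the proof we work on the horizon $\eta t\le2S$. Each step lowers $\theta_j$ by at most $4\eta\mu$, so it falls by less than 1 in total. Let $s_j=\sum_{i\le j}\theta_i$ and $s_0=0$. Taking logarithms in (B.1) gives
$$\theta_j^+-\theta_j=2\eta g_j+O(\eta\varepsilon^2),\qquad s_j^+-s_j=2\eta r_j+O(\eta\varepsilon^2).\tag{B.3}$$
Over the whole horizon, these errors sum to $O(S\varepsilon^2)=O(1/\Lambda)$.

**Later coordinates.** Let $t<t_j$, and suppose that $x_i<\mu$ for all $i>j$. Then $g_i=x_{i-1}-2x_i+x_{i+1}\le2\mu$ for those $i$. So $\theta_i$ rises by less than 1 on the horizon, which keeps $x_i<\mu$. This proves item 3 on the horizon. It also shows that the $t_j$ are reached in order and that $\theta_j(t_{j-1})=O(\log q)$.

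**Earlier coordinates.** We compare the system with a shift of itself in both index and time. Let $n_0=\lfloor\Lambda/(2\eta\varepsilon)\rfloor$, and define
$$D_j(t)=s_{j+1}(t+n_0)-s_j(t),\qquad0\le j<q .$$
We have $D_0(t)\le\Lambda$. By (B.2) and (B.3), $D_j(0)\le\Lambda+C\log q$.

For $j\ge1$, the mean value theorem gives
$$x_{j+1}(t+n_0)-x_j(t)=a_j(D_j-D_{j-1}),\qquad a_j\in[0,1/4].$$
Therefore (B.3) yields
$$D_j^+\le D_j+2\eta a_j(D_{j-1}-D_j)+2\eta a_{j+1}(D_{j+1}-D_j)+C\eta\varepsilon^2 .$$
For $j=q-1$, the term containing $D_{j+1}$ is replaced by $-2\eta x_q(t)\le0$ and can be dropped. Apart from the error, the right side is a convex combination of the $D_i$. Hence $D_j\le\Lambda+C\log q$ throughout, which means
$$s_j(t+n_0)-s_j(t)\le\Lambda-\theta_j(t)+C\log q,\qquad1\le j\le q.\tag{B.4}$$

**The stages.** Assume inductively that $\eta t_{j-1}\le(j-1)\Lambda/\varepsilon$, and consider the $2n_0$ steps that follow $t_{j-1}$. If $j\ge2$, then $\theta_{j-1}\ge\Lambda-C\log q$ during these steps. By (B.4), $s_{j-1}$ gains at most $C\log q$. This is trivially true for $j=1$ as well. Since $\sum_{i<j}|g_i|\le r_{j-1}+2q\mu$, summing (B.3) over these steps gives
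$$\eta\sum_t\sum_{i<j}|g_i|\le C\log q.\tag{B.5}$$

Suppose stage $j$ did not end within these steps. Then $r_j\ge\varepsilon-\mu$ throughout, and $s_j$ would gain at least $2\Lambda-C$. But $s_j=s_{j-1}+\theta_j$ gains at most $\Lambda+C\log q$. This is a contradiction when $C_0$ is large. The upper bound in item 2 follows, so $\eta t_q\le S$ and all times used lie in the horizon.

During stage $j$, the coordinate $\theta_j$ gains $\Lambda+O(\log q)$. Together with (B.3), (B.5), item 3 and $|g_j|\le g_j+2\mu$, this gives item 4. Since $|g_j|\le2\varepsilon$, it also gives the lower bound in item 2.

Finally, (B.5) and item 2 show that $r_{j-1}\le C\nu\varepsilon\le\varepsilon/3$ at some time in stage $j$. At that time $r_i\le r_{j-1}+q\mu\le\varepsilon/2$ for all $i<j$, so $x_i\ge(j-i)\varepsilon/2$. Afterwards $\theta_i$ falls by at most 1, which proves item 5. ∎

The next lemma shows that these pulses keep the dormant rows small.

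**Lemma B.2 (Resetting the target row).** *In the setting of Lemma B.1, let $\hat g_j(t)$ and $\gamma(t)$ be any sequences with $|\hat g_j-g_j|\le\sqrt\kappa$ and $|\gamma|\le3q\varepsilon^2$. Fix a sign, and let $Z\in\mathbb R^{\mathcal D\times k}$ follow*
$$Z_+=Z\pm\eta\Big(\gamma e_0e_0^\top+\frac2\Lambda\sum_j\hat g_jM_j\Big)Z .$$
*If all rows initially have norm at most $z$, then all rows have norm at most $Cz$ for $t\le t_q$.*

*Proof.* Let $z_*=\max_{t\le t_q}\|Z^0(t)\|$ and $w_j(t)=2\eta\hat g_j(t)/\Lambda$. Call stages $3l-2$, $3l-1$ and $3l$ *round $l$*.

Rows $l'$ and $l''$ are affected only by the three matrices $M_j$ of round $l$. For each of them, Lemma B.1 gives
$$\sum_{t<t_q}|w_j|\le3,\qquad\sum_{t<t_{3l-3}}|w_j|\le\nu .$$
By Grönwall's inequality, these two rows have norm at most $C(z+z_*)$ up to time $t_q$. At the start of round $l$, they have norm at most $Cz+C\nu z_*$.

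Consider the three rows $(0,l',l'')$ during a stage $j$ of round $l$. Treat $I\pm w_jM_j$ as the main update and all other terms as forcing. By item 4 of Lemma B.1, the other $M_i$ have total weight $O(\nu)$ in this stage. By item 2,
$$\eta\sum_t|\gamma|\le3q\varepsilon\Lambda=3/\Lambda\le\nu .$$
The forcing therefore has total norm at most $C\nu(z+z_*)$.

Over the stage, $\sum_tw_j=1+O(\nu)$, $\sum_t|w_j|\le3$ and $\max_t|w_j|\le\nu$. So all partial products of the main updates are bounded by $C$, and their full product is $e^{\pm M_j}+O(\nu)$.

Thus, up to an additive error $C\nu(z+z_*)$, round $l$ multiplies the three rows by
$$e^{\pm M_{3l}}\,e^{\pm M_{3l-1}}\,e^{\pm M_{3l-2}} .$$
For either sign, the $(0,0)$ entry of this matrix is $\cosh^21-\sinh^21\cosh\omega=0$. The new row $0$ is therefore a bounded combination of the old rows $l'$ and $l''$, plus the error. Hence $\|Z^0(t_{3l})\|\le Cz+C\nu z_*$, with constants independent of $l$.

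Every round thus starts with its three rows bounded by $Cz+C\nu z_*$. The bounds on the partial products and the forcing then give $z_*\le Cz+C\nu z_*$. For $C_0$ large, this implies $z_*\le Cz$. ∎

*Proof of Proposition A.1.* Let $T'$ be the smaller of $T$ and the first time at which one of the following occurs:

- some $Q^j$, or some dormant row of $P$ or $Q$, has norm above $q^3\kappa$;
- some $P^j$ with $j\in[q]$ has norm below $q^{-3}\kappa$.

For $t<T'$ we have $X_{jj}=x_j+O(q^6\kappa^2)$, and all entries of the dormant block are $O(q^6\kappa^2)$. Hence $\hat r_j=r_j+O(\kappa)$ and $\hat g_j=g_j+O(\kappa)$. The perturbation of $P^j$ has relative size at most $\eta q^3\kappa^{0.6}$. So (B.1) holds for $t<T'$, by induction together with the bound $g_j\ge-\mu$. Also $\theta_j=\log(\|P^j\|^2/\kappa^2)$, so (A.1) gives $|\theta_j(0)|\le4\log q$.

Continue the sequences artificially beyond $T'$ with $\zeta=0$, $\hat g=g$ and $\gamma=0$. Both lemmas then apply. For $t\le\min\{T',t_q\}$, Lemma B.2 bounds the dormant rows by $Cq^2\kappa$, and Lemma B.1 gives $\|P^j\|\ge q^{-2}\kappa/2$. Moreover,
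$$\|Q^j_+\|\le(1+2\eta\mu)\|Q^j\|+\eta\kappa^{1.6},$$
so $\|Q^j\|\le2q^2\kappa$. Neither stopping condition can therefore occur by time $\min\{T,t_q\}$. Items 1–3 now follow from Lemma B.1 and (B.2). ∎

## C Proof of Theorem 4.3

Set $L_0=36(1+\|y\|^2)$, $\tau=\eta T\in[\frac1{4\lambda},\frac1{2\lambda}]$ and $\ell=\log\frac{2+\|y\|}{\lambda\rho}$.

The singular values of an $r\times k$ standard Gaussian matrix, $r\le k$, lie within $\sqrt r+u$ of $\sqrt k$ with probability at least $1-2e^{-u^2/2}$ [DS01]. So, with the stated probability, those of $W_0$ lie in $[\rho/4,2\rho]$. Then $\|W_0\|_F^2\le4$ and $f_0\le L_0$.

**Stability.** We have $\nabla^2f\preceq(9\|W\|_F^2+\|R\|)I$ and $\|R\|\le3\|y\|+5\|W\|_F^2$. If $t\le T$ is stable, then (4.1) gives $\|W_t\|_F^2\le CL_0/\lambda$. By the choice of $\eta$, we get $\eta\|R_t\|\le1$, hence $\|W_{t+1}\|_F\le2\|W_t\|_F$, and $t+1$ is stable. Thus $T$ is stable.

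**Bounded growth.** The matrix $D_t=F_t^\top F_t-G_t^\top G_t$ satisfies $\|D_{t+1}-D_t\|\le\eta^2\|\nabla f(W_t)\|_F^2$. Its total drift is at most $2\eta L_0\le\rho^2/32$, while $\sigma_{m+n}(D_0)\ge\rho^2/16$. Hence
$$\|W_t\|\,\sigma_{m+n}(W_t)\ge\sigma_{m+n}(D_t)\ge\rho^2/32 .$$
Let $\mathcal R_t=\left(\begin{smallmatrix}0&R_t\\R_t^\top&0\end{smallmatrix}\right)$ and $\Pi_{a,b}=(I+\eta\mathcal R_{b-1})\cdots(I+\eta\mathcal R_a)$. Since $W_b=\Pi_{a,b}W_a$,
$$\|\Pi_{a,b}\|\le\frac{\|W_b\|}{\sigma_{m+n}(W_a)}\le\frac{CL_0}{\lambda\rho^2}\le e^{K/3},\qquad K:=C\ell\ge6.\tag{C.1}$$

**Progress in an epoch.** Split $[0,T)$ into consecutive epochs, ending each as soon as its sum $\eta\sum_t\|R_t\|$ reaches $K$. Consider a complete epoch $[a,b)$, with duration $s=\eta(b-a)$ and loss decrease $\delta=f_a-f_b$.

Let $V=\eta\sum_t\|R_t-R_a\|$. Expanding $\Pi_{a,b}$ around $(I+\eta\mathcal R_a)^{b-a}$ gives
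$$\|\Pi_{a,b}\|\ge(2-e^V)(1+\eta\|R_a\|)^{b-a}.$$
If $V\le1/4$, the right side is at least $0.7e^{(K-1/4)/2}$, which contradicts (C.1). So $V>1/4$.

For $t\in[a,b)$, expanding $X_a-X_t$ in the factors and using (4.1) gives
$$\begin{aligned}\tfrac12\|\mathcal A(X_t-X_a)\|^2&=f_a-f_t+\langle R_t,X_a-X_t\rangle\\&\le\delta+\|\nabla f(W_t)\|_F\sqrt{2s\delta}+\|R_t\|s\delta .\end{aligned}$$
After multiplying by $\eta$ and summing over the epoch, the right side is at most $(K+4)s\delta$. Since $\|R_t-R_a\|\le3\|\mathcal A(X_t-X_a)\|$, Cauchy–Schwarz gives $V^2\le18(K+4)s^2\delta$. Hence
$$\delta\ge\frac c{Ks^2}.\tag{C.2}$$

**Counting epochs.** Let $0=u_0<u_1<\dots\le\tau$ be the endpoints of the complete epochs, multiplied by $\eta$. Let $\delta_i$ be their loss decreases. Since $\|R_t\|\le3\sqrt{2L_0}$, we have $u_1\ge c/\sqrt{L_0}$. So at most $C\ell$ epochs have $u_i>2u_{i-1}$.

Let $M$ be the number of the other complete epochs. For each of them, (C.2) gives $\delta_iu_{i-1}\ge cK^{-1}(\sqrt{u_i}-\sqrt{u_{i-1}})^{-2}$. These differences of square roots sum to at most $\sqrt\tau$. By convexity,
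$$\eta\sum_{t<T}(f_t-f_T)\ge\sum_i\delta_iu_{i-1}\ge\frac{cM^3}{K\tau},\qquad\eta\sum_{t<T}\|R_t\|\le(K+1)(M+C\ell).\tag{C.3}$$

**The error bound.** Let $f_\natural=\frac12\|\xi\|^2$. Convexity of the loss in $X$ gives $\langle R_t,X_t\rangle\le2\|R_t\|-(f_t-f_\natural)$. Each step changes $\frac12\|W\|_F^2$ by $2\eta\langle R_t,X_t\rangle+\frac{\eta^2}2\|\nabla f(W_t)\|_F^2$. We sum over $t<T$ and use (4.1), (C.3) and $\|X_T\|_*\le\frac12\|W_T\|_F^2$ to obtain
$$\|X_T\|_*+2\tau(f_T-f_\natural)\le C+CK(M+\ell)-\frac{cM^3}{K\tau}\le C\ell^2\sqrt\tau .$$
On the other hand,
$$f_T-f_\natural\ge\tfrac12\operatorname{err}(X_T)-\lambda(\|X_T\|_*+2).$$
Since $2\tau\lambda\le1$, these two inequalities give $\tau\operatorname{err}(X_T)\le C\ell^2\sqrt\tau+2$. Therefore $\operatorname{err}(X_T)\le C\ell^2\sqrt\lambda$. ∎
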